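\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\title{The Exact Price of Conditional Multiple Inference\\ in Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Simultaneous intervals for mixed parameters are usually calibrated under the marginal law, although coverage is often wanted for the clusters at hand. This work determines the cost of the stronger guarantee. For an arbitrary family of linear comparisons, intervals are constructed that are valid in finite samples for every value of the random effects. Let $\gamma$ be the smallest intraclass correlation shared by many clusters. For large families the intervals are asymptotically no wider than the marginal ones if $\gamma\ge1/2$, and wider by at most the factor $\{4\gamma(1-\gamma)\}^{-1/2}$ otherwise. No choice of point estimator and critical value achieves a smaller factor for all families. The optimum is attained by limiting the shrinkage of the best linear unbiased predictor to one half, also when the variance components are unknown. It is further shown that the marginal $\chi^2$-ellipsoid lacks the asymptotic coverage claimed for it in earlier work.\\
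\textit{Keywords and phrases.} Simultaneous inference, conditional coverage, honest confidence sets, mixed parameters, small area estimation.
\end{abstract}

\section{Introduction}

Since \citet{Hen}, linear mixed models (LMMs) have been the standard means of pooling information over many small clusters. With the data of all $m$ clusters stacked, the model reads
\begin{equation}\label{LMM}
y=X\beta+Zv+e,\qquad e\sim\mathcal N_n(0,\sigma^2I),\quad v\sim\mathcal N(0,G),
\end{equation}
where $X$ and $Z$ are known, $X$ has full column rank $p\ge0$, $G$ is positive definite, and $e$ and $v$ are independent. An error covariance that is known up to a factor reduces to this form by a linear transformation. Hence (\ref{LMM}) covers the nested error, random coefficient and Fay--Herriot models. As $G$ need not be block diagonal, it covers spatial and crossed effects as well.

Inference on linear combinations of $\beta$ and $v$, the mixed parameters, is \emph{marginal} if probabilities are averaged over $v$ and \emph{conditional} if $v$ is held fixed. Marginal intervals around the best linear unbiased predictor (BLUP) are short, but their guarantee concerns a hypothetical population of clusters. Intervals around direct estimators are conditionally valid, but borrow no strength. Combining the two advantages is a long-standing problem of small area estimation \citep{Pfe}.

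\citet{KKS} proposed that multiple inference might resolve this conflict. They argued that conditional biases average out over many clusters, so that conditional validity comes at no extra cost. Their Theorem 3 asserts this for the marginal $\chi^2$-ellipsoid, under conditions on two empirical moments of $v$. Proposition \ref{ell} below shows that the assertion fails, even in the balanced one-way model. The question behind it remains, and it arises for every family of comparisons: how much wider than the marginal intervals must conditionally valid simultaneous intervals be?

Earlier work treats other guarantees or particular norms. \citet{RLS} give max-type intervals under the marginal law. \citet{Zha} and \citet{AKP} study coverage on average over clusters, and \citet{BH} construct conditionally exact intervals for single clusters. Confidence balls around shrinkage estimators are well understood in the Euclidean norm \citep{Li,BD,Bar,CL}, where the loss is a quadratic form and can be estimated accurately. In the supremum norm, adaptation is severely restricted \citep{Low,GW}. \citet{ABR} allow general norms, but center their sets at the unshrunken mean. To our knowledge, the cost of conditional validity for general families of comparisons has not been determined.

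This work determines its worst-case value. With $\gamma$ the smallest intraclass correlation shared by many clusters, the ratio of widths is
\begin{equation}\label{Lam}
\Lambda(\gamma)=\begin{cases}1,&\gamma\ge1/2,\\[2pt] \dfrac{1}{2\sqrt{\gamma(1-\gamma)}},&\gamma<1/2.\end{cases}
\end{equation}
One predictor attains this bound for all families, with finite sample coverage and no condition on $v$. Conversely, there are families for which no predictor, linear or not, does better. Thus the idea of \citet{KKS} can be realized for all families of comparisons precisely when $\gamma\ge1/2$.

Section \ref{Main} contains the results, Section \ref{Ex} evaluates them in examples, and Section \ref{Disc} discusses their scope. All remaining proofs are in the Appendix.

\section{Confidence Sets for Arbitrary Families of Comparisons}\label{Main}

\subsection*{Marginal Prediction Sets as a Benchmark}

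Fix $\alpha\in(0,1/2)$. Let $\phi$, $\Phi$ and $z_{1-\alpha}$ be the standard normal density, distribution function and quantile. Put $\eta=X\beta+Zv$, let $\cE$ be the column space of $(X,Z)$, and let $\Pi$ be the orthogonal projection onto $\cE$. We write $\PP$ for the marginal law and $\PP_\eta$ for the conditional law $y\sim\mathcal N_n(\eta,\sigma^2I)$.

The mixed parameters that are identified under the conditional law are those of the form $a^t\eta$ with $a\in\cE$. A \emph{family of comparisons} is a bounded set $\cA\subset\cE$ containing a nonzero vector. Define
\[
F(x)=\sup_{a\in\cA}|a^tx|,\qquad s=\sup_{a\in\cA}\|a\|.
\]
Then $F$ is an $s$-Lipschitz seminorm with $F(x)=F(\Pi x)$, and $\sigma s$ is the largest standard error of a direct estimator $a^ty$. Examples are all cluster means, all pairwise differences, all subgroup means and Scheff\'e's family. Weights can be absorbed into the vectors $a$.

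A \emph{procedure} is a possibly randomized pair $(\check\eta,r)$ of an estimator and a radius. It reports the intervals $a^t\check\eta\pm r$, $a\in\cA$, and is \emph{conditionally valid} if
\[
\PP_\eta\{F(\check\eta-\eta)\le r\}\ge1-\alpha\qquad\text{for all }\eta\in\cE.
\]

With $C=ZGZ^t/\sigma^2$ and $V=I+C$, the BLUP of $\eta$ is
\[
\tilde\eta=(I-W)y,\qquad W=V^{-1}-V^{-1}X(X^tV^{-1}X)^{-1}X^tV^{-1}.
\]
Our benchmark is the \emph{marginal radius} $q_\alpha$, the $(1-\alpha)$-quantile of $F(\tilde\eta-\eta)$ under $\PP$, computed with the true variance components.

Let $\gamma_1\le\dots\le\gamma_d$, $d=\mathrm{rank}(Z)$, be the positive eigenvalues of $CV^{-1}$. In the nested error model, with random intercepts of variance $\sigma_v^2$ and cluster sizes $n_i$, these are the numbers
\[
\frac{\sigma_v^2}{\sigma_v^2+\sigma^2/n_i},\qquad i=1,\dots,m.
\]
Following \citet{KKS}, we call them intraclass correlations (ICCs). Limits are taken as $m\to\infty$ with $p$ fixed, and we use two assumptions.
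\begin{enumerate}
\item[(A1)] $q_\alpha/(\sigma s)\to\infty$.
\item[(A2)] $d\to\infty$, and $\gamma=\lim_{j\to\infty}\lim_{m\to\infty}\gamma_j$ exists and lies in $(0,1)$.
\end{enumerate}
Assumption (A1) says that the multiplicity is large. In the balanced model the ratio is of order $(\log m)^{1/2}$ for cluster means or pairwise differences, and of order $m^{1/2}$ for Scheff\'e's family. The limits in (A2) always exist along a subsequence. For bounded $n_i$ and fixed variances, $\gamma$ is the ICC of the smallest cluster size that occurs unboundedly often.

We first show why a new construction is needed. \citet{KKS} consider the set
\[
\mathcal M_\alpha=\{\mu:(\hat\mu-\mu)^t\widehat\Sigma^{-1}(\hat\mu-\mu)\le\chi^2_{m,1-\alpha}\},
\]
where $\hat\mu$ is the empirical BLUP and $\widehat\Sigma$ is their bias corrected estimator of its error covariance. We take both to be based on restricted maximum likelihood (REML).

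\begin{prop}\label{ell}
Let $y_{ij}=\beta+v_i+e_{ij}$ with $n_0\ge2$ observations per cluster, $\mu_i=\beta+v_i$ and $\omega=\sigma^2/(n_0\sigma_v^2)$. For all fixed effects with $m^{-1}\sum_i(v_i-\bar v)^2\to\sigma_v^2>0$,
\[
\PP_\eta(\mu\in\mathcal M_\alpha)\to\Phi\left[z_{1-\alpha}\Big\{1+\omega^2+\frac{(1-\omega)^2}{n_0-1}\Big\}^{-1/2}\right]<1-\alpha.
\]
The marginal coverage has the same limit.
\end{prop}

This contradicts Theorems 1 and 3 in the arXiv version of \citet{KKS}. Their proofs neglect a perturbation of order $m^{1/2}$ in a quadratic form whose standard deviation is also of order $m^{1/2}$. Related discrepancies for credible balls were found by \citet{Cox} and \citet{Fre}. For $\alpha=0.05$ and $n_0=5$, the limit is $0.93$ if $\omega=0.4$ and $0.76$ if $\omega=2$.

\subsection*{Conditional Simultaneous Intervals}

The conditional error of a shrinkage estimator has an unknown bias. Its law can nevertheless be reproduced exactly from the data, provided the shrinkage is at most one half. Throughout, $g$ is a standard normal vector independent of everything else, and $\preceq$ is the Loewner order.

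\begin{lemma}\label{rep}
Let $H$ be symmetric with $0\preceq H\preceq I/2$. For every $\eta$, the vectors
\[
(I-H)y-\eta\qquad\text{and}\qquad -Hy+\sigma(I-2H)^{1/2}g
\]
have the same distribution under $\PP_\eta$.
\end{lemma}
\begin{proof}
Both are normal with mean $-H\eta$, and $(I-H)^2=H^2+(I-2H)$.
\end{proof}

For squared error, the lemma returns the unbiased risk estimator of \citet{Ste} and \citet{RB}; see also \citet{RRE}. Adding synthetic noise to estimate risk is likewise a known device \citep{Bre,OLT}. What we use is that the whole law is reproduced at the original noise level, so that the risk under every loss has an unbiased estimator.

From now on let $H=\min(W,1/2)$, obtained by lowering to $1/2$ all eigenvalues of $W$ that exceed it. Define
\begin{equation}\label{proc}
\hat\eta=(I-H)y,\qquad
\hat r=\E_gF\{-Hy+\sigma(I-2H)^{1/2}g\}+c_\alpha\sigma s,
\end{equation}
where $\E_g$ integrates over $g$ only and
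\[
c_\alpha=(4/3)^{1/2}\{(1-\alpha)z_{1-\alpha}+\phi(z_{1-\alpha})\}.
\]
Since $c_{0.05}\approx1.92$, the last term in (\ref{proc}) is about the half-length of one direct interval, whatever the size of the family.

\begin{thm}\label{finite}
Let $\cA$ be any family of comparisons.
\begin{enumerate}
\item[(i)] The procedure $(\hat\eta,\hat r)$ is conditionally valid, whichever matrix $G$ is used to compute it. For all $\eta$,
\[
\E_\eta\hat r=\E_\eta F(\hat\eta-\eta)+c_\alpha\sigma s,\qquad \Var_\eta(\hat r)\le\sigma^2s^2/4.
\]
\item[(ii)] Under the marginal law, $\Var(\hat r)\le\sigma^2s^2/2$, and for $0\le j<d$,
\[
\E\hat r\le\Lambda(\gamma_{j+1})(q_\alpha+\sigma s)+\big(c_\alpha+\sqrt{p+j}\,\big)\sigma s.
\]
\end{enumerate}
\end{thm}

The model for $v$ therefore affects only the width of the intervals. Rejecting the hypothesis $a^t\eta=0$ whenever $|a^t\hat\eta|>\hat r$ controls the familywise error conditionally on $v$, also for comparisons chosen from $\cA$ after seeing the data. If $\E_g$ is replaced by an average over $N$ draws, validity is retained on replacing $4/3$ by $4/3+1/N$ in $c_\alpha$.

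\subsection*{The Price of Conditioning}

Limiting the shrinkage may look like an artifact of Lemma \ref{rep}. The main result shows that the resulting loss cannot be avoided.

\begin{thm}\label{price}
Let model (\ref{LMM}) and {\upshape(A2)} hold, and let $\Lambda$ be as in (\ref{Lam}).
\begin{enumerate}
\item[(i)] For every sequence of families satisfying {\upshape(A1)} and every $\varepsilon>0$,
\[
\PP\big[\hat r\le\{\Lambda(\gamma)+\varepsilon\}q_\alpha\big]\to1.
\]
\item[(ii)] There is a sequence of families satisfying {\upshape(A1)} such that, for all conditionally valid procedures $(\check\eta,r)$ and every $\varepsilon>0$,
\[
\limsup_{m\to\infty}\PP\big[r\le\{\Lambda(\gamma)-\varepsilon\}q_\alpha\big]\le2\alpha.
\]
This holds even for procedures that know $\beta$, $\sigma$ and $G$.
\end{enumerate}
\end{thm}

Part (ii) uses the soft covering argument of information theory \citep{Wyn,HV}. A distribution on finitely many random values of $v$ can generate almost the same data as the normal distribution. We build a norm from these values. For $\gamma<1/2$, the two distributions then call for different centers, and the best compromise is shrinkage by exactly one half.

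For small ICCs the most common family is already extremal.

\begin{prop}\label{box}
Consider the nested error model with a fixed common cluster size, fixed variances and ICC $\gamma\le1/3$. Then the conclusion of Theorem \ref{price}(ii) holds for the family of the $m$ cluster means of $\eta$, with $\alpha$ in place of $2\alpha$.
\end{prop}

The cluster means are linearly independent, so any choice of interval centers comes from some $\check\eta$. Proposition \ref{box} thus bounds the largest half-length of every system of conditionally valid simultaneous intervals.

\subsection*{Unknown Variance Components}

Let $G_1,\dots,G_M$ be positive definite candidates for $G/\sigma^2$, and put $C_l=ZG_lZ^t$. Suppose that $\nu=n-\dim\cE\ge1$, and set
\[
\bar\sigma^2=\|(I-\Pi)y\|^2/\chi^2_{\nu,\alpha/2}.
\]
For each $l$, compute (\ref{proc}) with $C_l$, $\bar\sigma$ and $\alpha/(2M)$ in place of $C$, $\sigma$ and $\alpha$. Report the pair $(\bar\eta,\bar r)$ with the smallest radius. The following conditions concern efficiency only.
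\begin{enumerate}
\item[(B1)] $\nu\to\infty$.
\item[(B2)] $\log M=o\{q_\alpha^2/(\sigma s)^2\}$, and $C\preceq C_l\preceq\{1+o(1)\}C$ for some $l$.
\end{enumerate}

\begin{thm}\label{unknown}
The procedure $(\bar\eta,\bar r)$ is conditionally valid for every $\sigma>0$ and every sample size. Under {\upshape(A1), (A2), (B1)} and {\upshape(B2)}, Theorem \ref{price}(i) holds for $\bar r$.
\end{thm}

Suppose that $G/\sigma^2$ consists of identical blocks of fixed size, with eigenvalues in a compact subset of $(0,\infty)$. Then, given (A1), a slowly refining grid satisfies (B2). If $\sigma$ is known, as in the Fay--Herriot model, take $\bar\sigma=\sigma$ and omit the conditions on $\nu$.

\subsection*{Certifying a Marginal Set}

One may prefer to report the marginal set itself, with no enlargement. Above the threshold $1/2$, a check on the data can replace unverifiable conditions on $v$. Let $\sigma$ and $G$ be known, and assume the following.
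\begin{enumerate}
\item[(C)] $W\preceq w_0I$ on $\cE$ for a constant $w_0<1/2$.
\end{enumerate}
If the columns of $X$ lie in the span of $Z$, then $\gamma_1\ge1-w_0$ implies (C).

\begin{thm}\label{cert}
Let {\upshape(C)} hold, and let $K_m\subset\cE$ be Borel sets with $\PP(\tilde\eta-\eta\in K_m)\to1-\alpha$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\PP_\eta(\tilde\eta-\eta\in K_m)\to1-\alpha$ in probability, for $v\sim\mathcal N(0,G)$.
\item[(ii)] There are events $T_m$, determined by $y$, such that $\PP(T_m)\to1$ and
\[
\limsup_{m\to\infty}\ \sup_{\eta\in\cE}\PP_\eta(T_m,\ \tilde\eta-\eta\notin K_m)\le\alpha.
\]
\end{enumerate}
\end{thm}

The events are constructed in the proof. Report $\tilde\eta-K_m$ on $T_m$, and otherwise use (\ref{proc}) with an error level tending to zero. The result is asymptotically valid uniformly in $v$, and equals the marginal set with marginal probability tending to one. Property (i) is a Gaussian form of the noise sensitivity of \citet{BKS}.

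\section{Examples and Performance}\label{Ex}

Consider $y_i=v_i+e_i$, $i=1,\dots,m$, with $\sigma=1$ and common ICC $\gamma$. For $\gamma\le1/2$, procedure (\ref{proc}) is simply
\[
\hat\eta=y/2,\qquad \hat r=F(y)/2+c_\alpha s.
\]
For $\gamma\ge1/2$ its center is the BLUP. Table \ref{tab} gives the limiting radii relative to the direct simultaneous intervals. They are the same for all families satisfying (A1).

\begin{table}[ht]
\centering
\caption{Limiting radii relative to direct simultaneous intervals.}\label{tab}
\vspace{5pt}
\begin{tabular}{l|cccccc}
ICC $\gamma$&0.1&0.2&0.3&0.4&0.5&0.75\\\hline
Marginal&0.316&0.447&0.548&0.632&0.707&0.866\\
Conditional&0.527&0.559&0.598&0.645&0.707&0.866\\
Ratio $\Lambda(\gamma)$&1.667&1.250&1.091&1.021&1&1
\end{tabular}
\end{table}

For a finite sample illustration, take $m=1000$, $\gamma=1/2$, $\alpha=0.05$ and $\cA=\{\pm m^{-1/2}\}^m$. This family compares the total of every subgroup with that of its complement. Then $\E\hat r=(m/\pi)^{1/2}+c_\alpha\approx19.8$. The marginal radius is about $18.5$ and the direct radius about $26.2$.

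In the same model, the marginal box $K_m=[-q_\alpha,q_\alpha]^m$ satisfies Theorem \ref{cert}(i). Its conditional coverage is $\prod_i(1-p_i)$, where the conditional miss probabilities $p_i$ are independent and identically distributed. Here $m\E p_1$ is bounded, and $\E p_1^2=o(\E p_1)$ because a nondegenerate bivariate normal law is tail independent. The second moment $(1-2\E p_1+\E p_1^2)^m$ of the coverage therefore tends to $(1-\alpha)^2$. Hence the usual max-type intervals can be certified if $\gamma>1/2$.

For $\gamma<1/2$ the equivalence in Theorem \ref{cert} fails. Intersect the box with $\{F\le(1+\varepsilon)q_\alpha\}$, where $F$ and $q_\alpha$ now belong to the family constructed for Theorem \ref{price}(ii) and $1<1+\varepsilon<\Lambda(\gamma)$. This set has marginal probability tending to one, so property (i) persists. Property (ii) would contradict Theorem \ref{price}(ii).

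Finally, the estimates $\hat\sigma_v^2\approx0.43$ and $\hat\sigma^2\approx0.86$ in the prison study of \citet{KKS} give the ICCs $n_i/(n_i+2)$. Only states with a single prison fall below the threshold, and the corresponding factor is $\Lambda(1/3)\approx1.06$.

\section{Discussion}\label{Disc}

Once the multiplicity is large, conditional validity for all values of the random effects is compatible with borrowing strength. It is free to first order if the BLUP gives the direct estimators at least half the weight, and otherwise costs the factor $\Lambda(\gamma)$ in the worst case. Particular families, such as the Euclidean one, can cost less.

The results have three limitations. First, they require normal errors with covariance known up to a factor. Second, the term $c_\alpha\sigma s$ vanishes only slowly relative to $q_\alpha$ for cluster means and pairwise differences, so direct intervals can be shorter there for moderate $m$. Third, Theorem \ref{price} concerns intervals centered at a common estimate of $\eta$. For linearly dependent comparisons one could also allow mutually incompatible centers. Whether this lowers the worst-case factor for $1/3<\gamma<1/2$ is left open.

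\section*{Appendix}

\subsection*{Preliminaries}

We use three standard facts about a standard normal vector $g$.
\begin{enumerate}
\item[(G1)] If $g$ falls in a Borel set with probability at least $\Phi(t)$, it falls in the $u$-neighborhood of that set with probability at least $\Phi(t+u)$ \citep{Bor}.
\item[(G2)] An $L$-Lipschitz function of $g$ has variance at most $L^2$.
\item[(G3)] $\E F(\Sigma^{1/2}g)$ is nondecreasing in $\Sigma$, by Jensen's inequality.
\end{enumerate}
From its definition, $W$ satisfies $0\preceq W\preceq V^{-1}$, $WX=0$ and $WVW=W$. It is the identity on $\cE^\perp$ and so preserves $\cE$. Since $\tilde\eta-\eta=e-Wy$, computing covariances shows that under the marginal law
\begin{equation}\label{indep}
\tilde\eta-\eta\sim\mathcal N\{0,\sigma^2(I-W)\}\quad\text{and}\quad Wy\sim\mathcal N(0,\sigma^2W)\quad\text{are independent.}
\end{equation}

\subsection*{Proofs}

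\subsubsection*{Proof for Theorem \ref{finite}}

\begin{proof}
By scaling, let $\sigma=1$.

(i) The formula for $\E_\eta\hat r$ follows from Lemma \ref{rep}. The variance bound follows from (G2), because $\hat r$ is $(s/2)$-Lipschitz in $y$. Now fix $\eta$ and define
\[
D(e)=F\{-H\eta+(I-H)e\}-\E_gF\{-H\eta-He+(I-2H)^{1/2}g\}.
\]
By Lemma \ref{rep}, $\E D=0$. For every $u\in\mathbb R^n$,
\[
\{\|(I-H)u\|+\|Hu\|\}^2\le\tfrac43\|(I-H)u\|^2+4\|Hu\|^2\le\tfrac43\|u\|^2,
\]
since the convex function $\frac43(1-h)^2+4h^2$ equals $4/3$ at $h=0$ and at $h=1/2$. Hence $D$ is $L$-Lipschitz with $L=(4/3)^{1/2}s$.

Put $z=z_{1-\alpha}$ and $t=c_\alpha s=L\{z\Phi(z)+\phi(z)\}$. Coverage fails exactly when $D>t$. Suppose that this event has probability greater than $\alpha$. By (G1), the event $D\le t-Lu$ has probability at most $\Phi(z-u)$ for all $u>0$. Therefore
\[
\E D>t-\E(t-D)_+\ge t-L\int_0^\infty\Phi(z-u)\,du=0,
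\]
a contradiction. With $N$ Monte Carlo draws the same argument applies to $(e,g_1,\dots,g_N)$, with $L^2=(4/3+1/N)s^2$.

(ii) Both $Hy$ and $(W-H)y$ are functions of $Wy$. By (\ref{indep}), on the eigenspace of $W$ with eigenvalue $w$, the vector $Hy$ has variance $w$ if $w\le1/2$ and $1/(4w)$ otherwise. Thus $\Cov(Hy)\preceq I/2$, and (G2) gives the variance bound. Likewise, $\hat\eta-\eta=(\tilde\eta-\eta)+(W-H)y$ is centered normal with covariance $\psi(W)$, where
\[
\psi(w)=\begin{cases}1-w,&w\le1/2,\\ 1-w+(w-1/2)^2/w=1/(4w),&w>1/2.\end{cases}
\]
Note that $\psi\le1$, and $\psi(w)=\Lambda(1-w)^2(1-w)$ for $w<1$.

The eigenvectors of $C$ belonging to $\gamma_{j+1},\dots,\gamma_d$ span a subspace of codimension at most $p+j$ in $\cE$. On it, $u^tWu\le u^tV^{-1}u\le(1-\gamma_{j+1})\|u\|^2$. By the minimax principle, at most $p+j$ eigenvalues of $W$ on $\cE$ exceed $1-\gamma_{j+1}$. Let $\Pi_0$ project onto their eigenvectors. As $\Lambda$ is nonincreasing,
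\begin{equation}\label{dom}
\psi(W)\preceq\Lambda(\gamma_{j+1})^2(I-W)+\Pi_0\qquad\text{on }\cE.
\end{equation}
By (G3) and the triangle inequality,
\[
\E F(\hat\eta-\eta)\le\Lambda(\gamma_{j+1})\E F(\tilde\eta-\eta)+s\sqrt{p+j}.
\]
A mean exceeds a median by at most one standard deviation, so (G2) gives $\E F(\tilde\eta-\eta)\le q_\alpha+s$. Averaging the identity in (i) over $v$ completes the proof.
\end{proof}

\subsubsection*{Proof for Theorem \ref{price}}

\begin{proof}
For (i), fix $j$ such that $\Lambda(\gamma_{j+1})\le\Lambda(\gamma)+\varepsilon/2$ for large $m$. Then apply Theorem \ref{finite}(ii), (A1) and Chebyshev's inequality. Part (ii) is proved in five steps.

\emph{Step 1: reduction.} After shifting and scaling, $\beta=0$ and $\sigma=1$. By (A2), if $k\to\infty$ slowly enough, then $\gamma_{k+1},\dots,\gamma_{2k}$ tend to $\gamma$ uniformly. Let $\Gamma$ be their diagonal matrix, and let the columns of $U$ be corresponding orthonormal eigenvectors of $C$. Put $\theta=U^t\eta$ and $x=U^ty$. Under the marginal law,
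\[
\theta\sim\pi=\mathcal N_k\{0,\Gamma(I-\Gamma)^{-1}\},\qquad x\mid\theta\sim\mathcal N_k(\theta,I),\qquad\theta\mid x\sim\mathcal N_k(\Gamma x,\Gamma).
\]
The components of $\eta$ and $y$ orthogonal to $U$ are independent of $(\theta,x)$. Our seminorm will depend on the $U$-coordinates only. We leave the other components at their marginal law and regard them as randomization. A conditionally valid procedure then gives a randomized procedure $(\check\theta,r)$, based on $x$, with coverage at least $1-\alpha$ for every $\theta\in\mathbb R^k$.

Write $\langle a,b\rangle=a^tb/k$, $|a|^2=\langle a,a\rangle$ and $\tau^2=\gamma/(1-\gamma)$. Under $\pi$, in probability,
\begin{equation}\label{lln}
|\theta|^2\to\tau^2,\qquad|x|^2\to1/(1-\gamma),\qquad|\theta-\gamma x|^2\to\gamma.
\end{equation}

\emph{Step 2: a discrete distribution with almost the same data.} Let $P_0$ be the law of $x$ under $\pi$, and let $L(\theta,x)$ be the density of $\mathcal N_k(\theta,I)$ with respect to $P_0$. Under the joint normal law of $(\theta,x)$, the variable $\log L$ is a sum of $k$ independent terms with bounded variances. Its mean is $J=-\frac12\log\det(I-\Gamma)$. Set
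\[
T=\exp(J+k^{2/3}),\qquad N=\lceil\exp(J+k^{3/4})\rceil.
\]
Then $T/N\to0$, and $\delta_k=\iint L\,1\{L>T\}\,d\pi\,dP_0\to0$ by Chebyshev's inequality.

Draw $\vartheta_1,\dots,\vartheta_N$ independently from $\pi$, and denote expectation over them by $\E_\vartheta$. Let $\pi_N$ be their empirical distribution and $P_N$ the law of $x$ when $\theta\sim\pi_N$. Its density with respect to $P_0$ is $\bar L=N^{-1}\sum_jL_j$, where $L_j=L(\vartheta_j,x)$. Split each $L_j$ at the level $T$, and bound the lower parts by their variance and the upper parts by their mean. This gives
\begin{equation}\label{tv}
\E_\vartheta\int|\bar L-1|\,dP_0\le(T/N)^{1/2}+2\delta_k\to0.
\end{equation}

\emph{Step 3: no estimator predicts $\theta-\gamma x$ under $\pi_N$.} Let $\theta,\theta'$ be independent draws from the posterior given $x$. Put $\zeta=(\theta-\gamma x)1\{|\theta-\gamma x|\le1\}$, define $\zeta'$ likewise, and let $f(x,\theta,\theta')=\langle\zeta,\zeta'\rangle^2\in[0,1]$. Under $\pi$, the form of the normal posterior shows that the mean $f_0$ of $f$ tends to zero. Under $\pi_N$ the mean is
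\[
f_N=\int\frac{1}{N^2\bar L}\sum_{j,l}L_jL_l\,f(x,\vartheta_j,\vartheta_l)\,dP_0.
\]
On $\{\bar L<1/2\}$ the integrand is at most $\bar L\le|\bar L-1|$. On the complement, the terms with $j\ne l$ contribute at most $2f_0$ to $\E_\vartheta f_N$, by independence. The terms with $j=l$ contribute at most $\delta_k+2T/N$, because $L_j/(N\bar L)\le\min(1,2L_j/N)$ there. Hence $\E_\vartheta f_N\to0$.

Averaged over the $\vartheta_j$, the law of $(\theta,x)$ under $\pi_N$ equals its law under $\pi$. By Markov's inequality and (\ref{tv}), we can therefore fix nonzero points $\vartheta_j$ such that
\[
\|P_N-P_0\|_{\mathrm{TV}}\to0,\qquad f_N\to0,\qquad\text{(\ref{lln}) holds under }\pi_N.
\]
Let $u$ be a randomized function of $x$ with $|u|$ bounded by a constant. Under $\pi_N$, the Cauchy--Schwarz inequality for the Frobenius inner product gives
\[
\E\{\langle\zeta,u\rangle^2\mid x,u\}\le|u|^2\big[\E\{\langle\zeta,\zeta'\rangle^2\mid x\}\big]^{1/2}.
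\]
Since $\gamma<1$, we have $\zeta=\theta-\gamma x$ with probability tending to one. It follows that
\begin{equation}\label{orth}
\langle\theta-\gamma x,u\rangle\to0\quad\text{in probability under }\pi_N.
\end{equation}

\emph{Step 4: the family.} In the $U$-coordinates, define
\[
F(z)=\max\Big\{\sqrt\gamma\,|z|,\ \max_{j\le N}\frac{|\langle\vartheta_j,z\rangle|}{|\vartheta_j|}\Big\}.
\]
This is the seminorm of a family with $s=k^{-1/2}$, and $F(z)\le|z|$. For $t\in(0,1)$, conditioning on $g_2,\dots,g_k$ shows that
\[
\PP(|g_1|>t\|g\|)\le\E\exp\Big\{-\frac{t^2}{2(1-t^2)}\sum_{i\ge2}g_i^2\Big\}=(1-t^2)^{(k-1)/2}.
\]
Since $k^{-1}\log N\to-\frac12\log(1-\gamma)$, a union bound with any $t>\sqrt\gamma$ yields $F(g)\to\sqrt\gamma$ in probability.

By (\ref{indep}), $U^t(\tilde\eta-\eta)$ has covariance $U^t(I-W)U$. This is $\Gamma$ plus a nonnegative definite matrix of rank at most $p$ and norm at most one. So the error can be represented as $\sqrt\gamma\,g+\rho$ with $\E|\rho|^2\to0$. Thus $F(\tilde\eta-\eta)\to\gamma$ in probability. In particular $q_\alpha\to\gamma$, and (A1) holds.

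\emph{Step 5: no center suits both distributions.} Fix $r_0<\gamma\Lambda(\gamma)$. It suffices to show that $r\le r_0$ has probability at most $2\alpha+o(1)$ under $\pi$. Put $\Delta=|\check\theta-\gamma x|$. Under $\pi$, the vector $\theta-\Gamma x$ is independent of $(x,\check\theta)$, so
\begin{equation}\label{far}
F(\check\theta-\theta)\ge\sqrt\gamma\,|\check\theta-\theta|=\{\gamma(\Delta^2+\gamma)\}^{1/2}+o_p(1).
\end{equation}
If $\gamma\ge1/2$, then $r_0<\gamma$. By (\ref{far}), coverage and $r\le r_0$ occur together with probability $o(1)$, which proves the claim.

If $\gamma<1/2$, put $\Delta_0=(1-2\gamma)/(2\sqrt{1-\gamma})$. This number satisfies
\[
\{\gamma(\Delta_0^2+\gamma)\}^{1/2}=\sqrt\gamma\,\big(\sqrt{1-\gamma}-\Delta_0\big)=\gamma\Lambda(\gamma).
\]
By (\ref{far}) and validity, $\{r\le r_0,\ \Delta\ge\Delta_0\}$ has probability at most $\alpha+o(1)$ under $\pi$.

Now let $\theta\sim\pi_N$, so that $\theta$ is one of the $\vartheta_j$. On $\{\Delta<\Delta_0\}$, the norm $|\check\theta|$ is bounded by a constant, outside an event of vanishing probability. By (\ref{lln}) and (\ref{orth}), we have there
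\begin{align*}
F(\check\theta-\theta)&\ge\frac{\langle\theta,\theta-\check\theta\rangle}{|\theta|}
=\frac{\tau^2-\gamma\langle x,\check\theta\rangle}{\tau}+o_p(1)\\
&\ge\frac{\tau^2-\gamma^2|x|^2-\gamma|x|\Delta_0}{\tau}+o_p(1)
=\sqrt\gamma\,\big(\sqrt{1-\gamma}-\Delta_0\big)+o_p(1).
\end{align*}
By validity, $\{r\le r_0,\ \Delta<\Delta_0\}$ has probability at most $\alpha+o(1)$ under $\pi_N$. This event depends only on $x$ and the randomization. As $\|P_N-P_0\|_{\mathrm{TV}}\to0$, the same bound holds under $\pi$. Adding the two bounds gives (ii).
\end{proof}

\subsubsection*{Proof for Theorem \ref{unknown}}

\begin{proof}
Let $W_l$, $H_l$ and $\hat\eta_l$ belong to $C_l$. Write $r_l(t)$ for the radius at level $\alpha/(2M)$ with $t$ in place of $\sigma$. For any vector $b$ and matrix $S$, the function $(u,t)\mapsto\E F(ub+tSg)$ is convex and even in each argument. It is hence nondecreasing in $|u|$ and $|t|$. Together with homogeneity, this gives
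\begin{equation}\label{mono}
r_l(\sigma)\le r_l(\lambda\sigma)\le\lambda r_l(\sigma),\qquad\lambda\ge1.
\end{equation}
The event $\bar\sigma<\sigma$ has probability $\alpha/2$. By Theorem \ref{finite}(i) and a union bound, $F(\hat\eta_l-\eta)\le r_l(\sigma)$ for all $l$ with probability at least $1-\alpha/2$. This proves validity.

Next take $l$ with $C\preceq C_l\preceq(1+\epsilon)C$ and $\epsilon\to0$. Optimality of the BLUP in the model with $C_l$, and $WCW=W-W^2$, give
\[
I-W_l\preceq WC_lW+(I-W)^2\preceq(1+\epsilon)(I-W).
\]
The vectors $\hat\eta_l-\eta$ and $H_ly$ are centered, and their covariances under $C$ are bounded by those under $C_l$. The ICCs of $C_l$ are at least those of $C$. So (\ref{dom}) yields, on $\cE$,
\[
\Cov(\hat\eta_l-\eta)\preceq\sigma^2\{(1+\epsilon)\Lambda(\gamma_{j+1})^2(I-W)+\Pi_0\},
\]
with a projection $\Pi_0$ of rank at most $p+j$. As in Theorem \ref{finite}(ii), it follows that $\Var\{r_l(\sigma)\}\le\sigma^2s^2/2$ and
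\[
\E r_l(\sigma)\le(1+\epsilon)^{1/2}\Lambda(\gamma_{j+1})(q_\alpha+\sigma s)+\big(c_{\alpha/(2M)}+\sqrt{p+j}\,\big)\sigma s.
\]
Since $c_{\alpha/(2M)}=O\{(1+\log M)^{1/2}\}$, the last term is $o(q_\alpha)$ for fixed $j$. By (B1), $\bar\sigma/\sigma\to1$ in probability, so $\bar r\le\{1+o_p(1)\}r_l(\sigma)$ by (\ref{mono}). Conclude as for Theorem \ref{price}(i).
\end{proof}

\subsubsection*{Proof for Theorem \ref{cert}}

\begin{proof}
Let $\sigma=1$ and work on $\cE$, replacing $y$ by $\Pi y$. Write $c(\eta)$ for the conditional coverage and $\bar c$ for its marginal mean.

If (ii) holds, then $c(\eta)\ge1-\alpha-o(1)-\PP_\eta(T_m^c)$, and the last term tends to zero in mean. Since $\bar c\to1-\alpha$, this implies (i).

Assume (i). Put $\lambda^2=1-2w_0$ and $S=(I-2W-\lambda^2W^2)^{1/2}$, noting that $S^2\succeq\frac34\lambda^2I$. With $f=1_{K_m}-\bar c$, define
\[
f_1(y)=\E_gf(-Wy+Sg),\quad f_2(y)=\E_gf_1(y+\lambda g),\quad D(y)=\E_gf_1(y+\lambda g)^2.
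\]
By Lemma \ref{rep}, $\E_\eta f_2(y)=c(\eta)-\bar c$. Shifting the normal density and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{shift}
|f_2(y+h)|\le\exp\{\|h\|^2/(2\lambda^2)\}D(y)^{1/2}.
\end{equation}

Expand $f$ in the orthonormal Hermite basis of $\mathcal N(0,I-W)$ along the eigenvectors of $W$. Denote the coefficients by $a_{\mathbf k}$ and the eigenvalues by $w_i$. Under the marginal law, $W\eta$ has covariance $W(I-W)$ and $W(y+\lambda g)$ has covariance $W+\lambda^2W^2$. Mehler's formula therefore gives
\[
\Var\{c(\eta)\}=\sum_{\mathbf k}a_{\mathbf k}^2\prod_iw_i^{k_i},\qquad
\E D=\sum_{\mathbf k}a_{\mathbf k}^2\prod_i\kappa_i^{k_i},\qquad\kappa_i=\frac{w_i+\lambda^2w_i^2}{1-w_i}.
\]
Here $\kappa_i\le\min(3w_i,\,1-\frac34\lambda^2)$ and $\sum a_{\mathbf k}^2\le1$. Splitting the sum at any degree $J$ yields
\[
\E D\le3^J\Var\{c(\eta)\}+(1-\tfrac34\lambda^2)^J.
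\]
Hence $\E D\to0$. Set $\delta_m=(\E D)^{1/2}+1/m$ and $T_m=\{D(y)\le\delta_m\}$. Markov's inequality gives $\PP(T_m)\to1$.

Fix $\epsilon\in(0,1)$. If $c(\eta)\ge\bar c-2\epsilon$, the probability in (ii) is at most $\alpha+2\epsilon+o(1)$. Otherwise $\E_\eta f_2<-2\epsilon$, and $f_2\ge-1$ implies $\PP_\eta(f_2<-\epsilon)\ge\epsilon$. By (\ref{shift}), the set $\{f_2<-\epsilon\}$ is at distance at least $t_m$ from $T_m$, where $t_m\to\infty$ does not depend on $\eta$. By (G1), $\PP_\eta(T_m)\le1-\Phi\{\Phi^{-1}(\epsilon)+t_m\}\to0$. Letting $\epsilon\to0$ gives (ii).
\end{proof}

\subsubsection*{Proof for Proposition \ref{ell}}

\begin{proof}
Put $D=\sigma^2/n_0$, and let $\hat D$ be the within-cluster mean square divided by $n_0$. Let $u$ and $\epsilon$ be the centered vectors of the $v_i$ and of the cluster means of the errors, and set $x=u+\epsilon$. With probability tending to one, the REML and analysis of variance estimates agree. The estimated shrinkage is then $\hat b=(m-1)\hat D/\|x\|^2$.

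The centered part of $\hat\mu-\mu$ is $\epsilon-\hat bx$, and its component along $1_m$ has norm $O_p(1)$. The matrix $\widehat\Sigma$ equals $\{\hat D(1-\hat b)+O_p(m^{-1})\}I$ plus a nonnegative multiple of $1_m1_m^t$. The quadratic form defining $\mathcal M_\alpha$ is therefore
\[
Q=\frac{\|\epsilon-\hat bx\|^2}{\hat D(1-\hat b)}+O_p(1).
\]
Write $\|\epsilon\|^2=mD(1+\xi_1)$, $u^t\epsilon=mD\xi_2$ and $\hat D=D(1+\xi_3)$. The variables $m^{1/2}\xi_j$ converge jointly to independent centered normal variables with variances $2$, $1/\omega$ and $2/(n_0-1)$. Let $b=D/(D+\|u\|^2/m)$, so that $b/(1-b)\to\omega$. Up to terms $O_p(m^{-1})$,
\begin{align*}
\frac{\|\epsilon-\hat bx\|^2}{mD(1-b)}&=1+(1-b)\xi_1-2b\xi_2,\\
\frac{\hat D(1-\hat b)}{D(1-b)}&=1+\xi_3+\frac{b}{1-b}(b\xi_1+2b\xi_2-\xi_3).
\end{align*}
The first line uses $\hat b-b=O_p(m^{-1/2})$ and $x^t(\epsilon-bx)=O_p(m^{1/2})$. Hence
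\[
Q/m-1=(1-\omega)(\xi_1-\xi_3)-2\omega\xi_2+o_p(m^{-1/2}).
\]
So $(Q-m)/\sqrt{2m}$ is asymptotically centered normal with variance $1+\omega^2+(1-\omega)^2/(n_0-1)$. As $(\chi^2_{m,1-\alpha}-m)/\sqrt{2m}\to z_{1-\alpha}$, the conditional limit follows. The strong law of large numbers and dominated convergence give the marginal limit.
\end{proof}

\subsubsection*{Proof for Proposition \ref{box}}

The proof uses a sparse mixture below the detection boundary, as in \citet{Ing} and \citet{CJJ}.

\begin{proof}
As in Step 1 above, reduce to independent pairs with $\theta_i\sim\mathcal N(0,\gamma/b)$ and $x_i\mid\theta_i\sim\mathcal N(\theta_i,1)$, $i\le m$, where $b=1-\gamma$ and $F$ is the maximum norm. As in Step 4, the BLUP error is $\sqrt\gamma\,g$ plus a vector of Euclidean norm $O_p(1)$. So $q_\alpha\sim(2\gamma\log m)^{1/2}$ and
\[
2\Lambda(\gamma)q_\alpha\sim t:=(2b^{-1}\log m)^{1/2}.
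\]
It suffices to bound the probability of $2r<(1-\epsilon)t$ for fixed $\epsilon\in(0,\gamma)$.

Choose a small $\delta\in(0,\gamma)$. Under an alternative distribution $\pi'$, replace each $\theta_i$ independently by $bt$ with probability $\rho=m^{-1+\gamma(\gamma-\delta)/b}$. Let $p_0$ be the $\mathcal N(0,1/b)$ density and $\ell(x)=\phi(x-bt)/p_0(x)$. Since $(\sqrt{1+u}-1)^2\le\min(u^2,|u|)$, the squared Hellinger distance between the two laws of $x_i$ is at most
\[
\rho^2\Big(1+\int_{x\le t}\ell^2p_0\Big)+\rho\int_{x>t}(\ell+1)p_0.
\]
The second integral is at most $m^{-\gamma^2/b}+m^{-1}$. At $x=ut$, the integrand $\ell^2p_0$ is a constant times $m^{u^2-2(u-b)^2/b}$. This exponent is strictly concave in $u$, and its derivative at $u=1$ is $2-4\gamma/b\ge0$ because $\gamma\le1/3$. So the first integral is $O(m^{1-2\gamma^2/b})$. The squared Hellinger distance is thus $o(1/m)$, and the total variation distance between the two laws of $(x_1,\dots,x_m)$ tends to zero.

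Put $a=1-2\gamma+\delta$ and $S=\{i:at\le x_i\le at+1\}$. With probability tending to one, $S$ has $m^{1-a^2+o(1)}$ elements under either law. Under $\pi'$, the $\theta_i$ are independent given the data. For $i\in S$, the posterior odds of $\theta_i=bt$ are
\[
\rho\,\ell(x_i)/(1-\rho)=m^{a^2-1+\delta(\gamma-\delta)/b+o(1)},
\]
which tend to zero for small $\delta$. The remaining posterior component is $\mathcal N(\gamma x_i,\gamma)$. Hence $\theta_i\le-(\gamma-\epsilon)t$ has posterior probability
\[
m^{-(\gamma-\epsilon+\gamma a)^2/(\gamma b)+o(1)}.
\]
At $\delta=0$ we have $(\gamma-\epsilon+\gamma a)^2/(\gamma b)=(2\gamma b-\epsilon)^2/(\gamma b)<4\gamma b=1-a^2$. For small $\delta$, both events therefore have posterior probability at least $m^{a^2-1+\kappa}$ for some $\kappa>0$ and all large $m$.

An interval of length less than $(1-\epsilon)t$ misses either the point $bt$ or the whole half-line $(-\infty,-(\gamma-\epsilon)t]$. On $\{2r<(1-\epsilon)t\}$, the posterior probability of simultaneous coverage is thus at most $\exp(-\#S\cdot m^{a^2-1+\kappa})$, which tends to zero in probability. By validity, this event has probability at most $\alpha+o(1)$ under $\pi'$, and hence also under the marginal law.
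\end{proof}

\end{document}
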